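\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\let\hat\widehat
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\renewcommand\P{\mathsf{P}}
\newcommand\p{\mathsf{p}}
\newcommand\E{\mathbb{E}}
\newcommand\cA{\mathcal{A}}
\newcommand\cR{\mathcal{R}}
\newcommand\cO{\mathcal{O}}
\newcommand\la{\underline{\alpha}}
\newcommand\toP{\overset{P}{\rightarrow}}

\title{Recovering Anchor Locations and Roads by Density Ranking:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A person's GPS records concentrate on points, along curves and over open areas. Chen and Dobra modeled such records by a mixture of three distributions, and showed that the level sets of density ranking recover the anchor locations and the roads. We give a short, self-contained proof of this theorem under weaker assumptions. It uses one mean, one variance and a count of wrongly ordered observations, and requires no uniform convergence of the kernel density estimator. The same count proves their consistency theorem for the ranking function. One assertion of that theorem needs the anchors to have distinct masses, and we show that it is false otherwise. A separate argument extends the recovery of anchors and roads to densities with flat parts.
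\end{abstract}

\section{Introduction}

People spend most of their time at a few anchor locations, such as home and work, and on the roads that join them. Finding these places from GPS records is a basic step in measuring an activity space. A distribution that puts mass on points and curves has no density in the plane, and the kernel density estimator (KDE) diverges at the very places of interest. \citet{CD} therefore replaced the value of the KDE by its rank among the observations. They justified this method, called density ranking, with two results. The ranking function converges to a population ranking (their Theorem~2), and two of its level sets recover the anchors and the roads (their Theorem~3). We use the numbering of the arXiv versions throughout.

In this paper we derive both results from one observation. Fix a location $x$, and call a data point misplaced if the KDE puts it on the wrong side of $x$. The expected fraction of misplaced points is the probability that a single comparison fails, and this tends to zero by Chebyshev's inequality. Apart from the misplaced points, the rank of $x$ lies between two averages of independent indicators. The losses in both theorems are integrals over $x$, so bounded convergence completes the argument.

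Section~\ref{sec:earlier} reviews earlier arguments and identifies the ideas we borrow. Section~\ref{sec:DR} defines the estimator, Section~\ref{sec:model} states the model and the theorems, and Section~\ref{sec:disc} discusses their scope. Appendix~\ref{app:ass} lists the assumptions, and Appendix~\ref{app:proofs} contains the whole of the short proof. Appendix~\ref{app:ties} holds two supplements on which that proof does not depend.

\section{Existing approaches for proving consistency}\label{sec:earlier}

Thresholding a KDE at an empirical quantile of its own values goes back at least to \citet{Hyndman}. For distributions with a density, level sets of given probability content were studied by \citet{Cadre}. Three lines of work are closer to ours.

\subsection{Uniform approximation}
\citet{Chen} introduced the population ranking for singular measures. He proved that the KDE is pointwise consistent after a rescaling that depends on the local dimension, and noted that this allows pairs of points to be ordered. Our Lemma~\ref{lem:kde} is a version of his pointwise result without rates, and we prove it directly.

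\citet{CD} deduce their Theorem~2 from Theorem~10 of \citet{Chen}, after removing neighborhoods of the road crossings. For their Theorem~3, they enclose the estimated set in a thin neighborhood of its target. They then show that it covers the roads except near the minimizer of the road density. These steps use several Vapnik--Chervonenkis (VC) bounds, a uniform rate for the rescaled KDE, and a second-order analysis at the minimizer. The approach yields geometric information, but needs considerable smoothness. We know of no other proof of their Theorem~3. The later work of \citet{WCD} treats a different model, based on noisy trajectories.

\subsection{Pairwise comparisons}
In anomaly detection, \citet{ZS} and \citet{RSQ} prove pointwise consistency of ranks built from nearest neighbor statistics. They compute the expected rank by conditioning on one observation, and we borrow this step. They assume a smooth density, split the sample, and use the inequalities of Chernoff and McDiarmid to obtain almost sure convergence. We apply the conditioning to the fraction of misplaced points. This fraction is nonnegative, so its mean alone controls it.

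\subsection{Exchangeability}
\citet{LRW} compare KDE level sets with conformal prediction sets by adding the evaluation point to the sample, which makes its rank uniform. We use this device only for the extension to flat densities.

\section{Density ranking}\label{sec:DR}

Let $X_1,\ldots,X_n$ be independent locations in $\mathbb{R}^2$ with distribution $\P$. For a kernel $K$ and a bandwidth $h=h_n$, the KDE and the density ranking are
$$
\hat\p(x)=\frac{1}{nh^2}\sum_{i=1}^n K\left(\frac{\|x-X_i\|}{h}\right),
\qquad
\hat\alpha(x)=\frac1n\sum_{i=1}^n {\sf I}\big(\hat\p(X_i)\le\hat\p(x)\big).
$$
The estimated activity space at level $\gamma\in[0,1]$ is $\hat A_\gamma=\{x:\hat\alpha(x)\ge1-\gamma\}$.

\section{Consistency under the mixture model}\label{sec:model}

The model of \citet{CD} is
$$
\P=\pi_0\P_0+\pi_1\P_1+\pi_2\P_2,
$$
where the weights sum to one and $\P_0,\P_1,\P_2$ are supported on the anchors $\cA$, the roads $\cR$ and a planar region $\cO$, respectively. Let $B(x,r)$ be the closed ball of radius $r$ around $x$. The components have the Hausdorff densities
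\begin{equation}\label{eq:dens}
\p_s(x)=\lim_{r\to0}\frac{\P_s(B(x,r))}{C_sr^s},\qquad (C_0,C_1,C_2)=(1,2,\pi).
\end{equation}
The dimension $\omega(x)$ equals $0$ on $\cA$, $1$ on $\cR\setminus\cA$, and $2$ elsewhere. We say that $x$ outranks $y$, and write $x\succ y$, if
$$
\omega(x)<\omega(y),\qquad\text{or}\qquad \omega(x)=\omega(y)=s\ \text{ and }\ \p_s(x)>\p_s(y).
$$
We write $x\succeq y$ if $y$ does not outrank $x$. The population ranking is
$$
\alpha(x)=\P(\{y:x\succeq y\}).
$$

Our assumptions concern the kernel (K), the supports (S), and the absence of flat parts in $\p_1$ and $\p_2$ (P). Appendix~\ref{app:ass} states them and checks that they follow from those of \citet{CD}. Throughout the paper,
$$
h\to0\qquad\text{and}\qquad nh^2\to\infty.
$$
Their Theorems~2 and~3 require $nh^6/\log n\to\infty$ and $nh^2/\log n\to\infty$, respectively.

\begin{thm}\label{thm:alpha}
Assume (K), (S) and (P). Then
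$$
\int|\hat\alpha(x)-\alpha(x)|^2\,dx\toP0.
$$
Moreover,
$$
\int|\hat\alpha(x)-\alpha(x)|^2\,d\P(x)\toP0
$$
if and only if no two anchors have the same mass.
\end{thm}

Theorem~2 of \citet{CD} omits the condition on the masses. It is needed because sampling noise puts one of two tied anchors above the other, whereas $\alpha$ gives them the same value. The main result, on the recovery of anchors and roads, holds whether or not there are such ties. Here $\triangle$ denotes the symmetric difference.

\begin{thm}\label{thm:sets}
Assume (K), (S) and (P). Then
$$
\P\big(\hat A_{\pi_0}\triangle\cA\big)\toP0
\qquad\text{and}\qquad
\P\big(\hat A_{\pi_0+\pi_1}\triangle(\cA\cup\cR)\big)\toP0.
$$
\end{thm}

Appendix~\ref{app:proofs} establishes all four limits. The necessity of distinct masses is shown in Appendix~\ref{app:ties}, together with the following extension.

\begin{thm}\label{thm:flat}
Theorem~\ref{thm:sets} remains true without assumption (P).
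\end{thm}

This covers the simulation model of \citet{CD}, whose densities are piecewise constant and so are not Morse functions.

\section{Discussion}\label{sec:disc}

The loss in Theorem~\ref{thm:sets} is the probability of misclassifying one new location. This is why the shape of $\hat A_\gamma$ never has to be examined. Road crossings, critical points and the surroundings of the anchors all complicate a uniform analysis, but none needs separate treatment once the location is held fixed. The argument gives no rates of convergence and no topological guarantees. For those, a finer analysis such as that of \citet{Chen} is still required.

\appendix

\section{Theoretical assumptions}\label{app:ass}

\begin{itemize}
\item[\bf(K)] The kernel $K:[0,\infty)\to[0,\infty)$ is Lipschitz and compactly supported, and $K(0)>0$.
\item[\bf(S)] The set $\cA$ is finite, $\cR$ is compact with zero area, $\cO$ is compact, and $\P_2$ is absolutely continuous. The limits \eqref{eq:dens} exist, are finite, and are positive on $\cA$, $\cR$ and $\cO$, respectively.
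\item[\bf(P)] For $s=1,2$ and every $t$, we have $\P_s(\{x:\p_s(x)=t\})=0$.
\end{itemize}

Under (S), $\P_1$ and $\P_2$ have no atoms and $\P_2(\cR)=0$. Hence the restriction of $\P$ to $\{\omega=s\}$ is $\pi_s\P_s$. A component with $\pi_s=0$ is dropped: we take its support to be empty and set $\p_s=0$. This changes $\alpha$ and the target sets only on a set of zero probability and zero area.

These conditions are weaker than those of \citet{CD}. Their kernels have compact support and bounded derivatives, and peak at the origin, which gives (K). We use neither their conditions on $K''(0)$ nor their VC condition. Their roads are finitely many smooth curves, each a closed set, on which $\p_1$ is bounded below. The curves thus have finite length, so $\cR$ is compact with zero area. The rest of (S) is part of their model and their support assumption.

Finally, they take $\p_1$ and $\p_2$ to be Morse functions, which implies (P). To see this, discard the ends and crossings of the roads, the smooth boundary of $\cO$, and the critical points, which are isolated and hence countable. Near any remaining point of $\{\p_s=t\}$, that set is a single point ($s=1$) or a $C^1$ curve ($s=2$), by the implicit function theorem. It therefore has zero length or zero area, respectively.

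\section{Proofs of the consistency results}\label{app:proofs}

We write $\Pr$ and $\E$ for probability and expectation over the sample, and put $\kappa=\max K$. The two lemmas assume only (K) and (S).

\begin{lem}\label{lem:kde}
There are constants $c_0,c_1,c_2>0$ such that, for every $x$ and $s=\omega(x)$,
$$
h^{2-s}\,\hat\p(x)\toP c_s\pi_s\p_s(x).
$$
\end{lem}

\begin{proof}
For small $r$, the mass $\P_j(B(x,r))$ is zero if $j<s$, since the supports are closed. It is $O(r^j)$ if $j>s$. Thus
\begin{equation}\label{eq:ball}
r^{-s}\,\P(B(x,r))\to C_s\pi_s\p_s(x)\qquad\text{as }r\to0,
\end{equation}
and the left side is bounded over all $r>0$. Write $K(t)=-\int_0^\infty K'(u)\,{\sf I}(t\le u)\,du$. By Fubini's theorem and dominated convergence,
$$
\E\big[h^{2-s}\hat\p(x)\big]
=-\int_0^\infty u^sK'(u)\,\frac{\P(B(x,hu))}{(hu)^s}\,du
\to c_s\pi_s\p_s(x),
$$
where $c_s=-C_s\int_0^\infty u^sK'(u)\,du$. These constants equal $K(0)$, $2\int_0^\infty K(u)\,du$ and $2\pi\int_0^\infty uK(u)\,du$, so they are positive. Since $K^2\le\kappa K$,
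$$
{\sf Var}\big[h^{2-s}\hat\p(x)\big]\le\frac{\kappa}{nh^s}\,\E\big[h^{2-s}\hat\p(x)\big]\to0.
$$
Chebyshev's inequality gives the claim.
\end{proof}

Define $\la(x)=\P(\{y: x\succ y\text{ or }y=x\})$. Including the point $x$ itself is what will keep every anchor strictly above the threshold.

\begin{lem}\label{lem:rank}
For every $x$,
$$
\la(x)-o_P(1)\le\hat\alpha(x)\le\alpha(x)+o_P(1).
$$
\end{lem}

\begin{proof}
Suppose that $u\succ v$, and let $s=\omega(u)$. By Lemma~\ref{lem:kde},
\begin{equation}\label{eq:pair}
h^{2-s}\big(\hat\p(u)-\hat\p(v)\big)\toP
\begin{cases}
c_s\pi_s(\p_s(u)-\p_s(v)),&\text{if }\omega(v)=s,\\
c_s\pi_s\p_s(u),&\text{if }\omega(v)>s.
\end{cases}
\end{equation}
Both limits are positive. They are unaffected if $X_1$ is replaced by a fixed point $y$, because this changes $\hat\p$ by at most $\kappa/(nh^2)\to0$.

Call $X_i$ \emph{misplaced} if
$$
X_i\succ x\ \text{ and }\ \hat\p(X_i)\le\hat\p(x),
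\qquad\text{or}\qquad
x\succ X_i\ \text{ and }\ \hat\p(X_i)>\hat\p(x).
$$
Let $M_n$ be the fraction of misplaced observations. By symmetry,
$$
\E M_n=\int\Pr(X_1\text{ is misplaced}\mid X_1=y)\,d\P(y).
$$
The integrand is zero if neither of $x,y$ outranks the other. Otherwise it tends to zero by \eqref{eq:pair}, applied to the pair $x,y$. Bounded convergence gives $\E M_n\to0$, so $M_n\toP0$. An observation located at $x$ is always counted in $\hat\alpha(x)$, and therefore
$$
\frac1n\sum_{i=1}^n{\sf I}(x\succ X_i\text{ or }X_i=x)-M_n
\le\hat\alpha(x)\le
\frac1n\sum_{i=1}^n{\sf I}(x\succeq X_i)+M_n.
$$
The two averages converge to $\la(x)$ and $\alpha(x)$ by the law of large numbers.
\end{proof}

The gap $\alpha(x)-\la(x)$ is the mass of the points other than $x$ that share its dimension and its density. Under (P), we thus have $\la=\alpha$ outside $\cA$. If the anchors have distinct masses, we have $\la=\alpha$ on $\cA$ as well.

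\begin{proof}[Proof of the limits in Theorem~\ref{thm:alpha}]
Both rankings take values in $[0,1]$, so Lemma~\ref{lem:rank} gives $\E|\hat\alpha(x)-\alpha(x)|^2\to0$ wherever $\la(x)=\alpha(x)$. With distinct anchor masses this holds everywhere. The $d\P$ integral then tends to zero in mean, by Fubini's theorem and bounded convergence.

Since $\cA$ has zero area, the same argument applies to the $dx$ integral over any bounded set, whatever the masses. For small $h$, every $x$ at distance more than $1$ from $\cA\cup\cR\cup\cO$ satisfies $\hat\p(x)=0<\min_i\hat\p(X_i)$. At these points $\hat\alpha(x)=0=\alpha(x)$, so they contribute nothing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
Let $(S,\gamma)$ be $(\cA,\pi_0)$ or $(\cA\cup\cR,\pi_0+\pi_1)$. Then $\P(S)=\gamma$, and each point of $S$ outranks each point outside $S$. Hence
\begin{equation}\label{eq:sep}
\la(x)\ge1-\gamma+\P(\{x\})\quad\text{for }x\in S,
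\qquad
\alpha(x)\le1-\gamma\quad\text{for }x\notin S.
\end{equation}
In particular, $\la>1-\gamma$ at every anchor. On $\{\omega=s\}$ with $s=1,2$, we have
$$
\la(x)=\alpha(x)=\sum_{j>s}\pi_j+\pi_sG_s(\p_s(x)),
$$
where $G_s$ is the distribution function of $\p_s$ under $\P_s$. By (P), $G_s$ is continuous, so $G_s(\p_s)$ is uniform on $[0,1]$ under $\P_s$. Thus the non-anchor points with $\alpha=1-\gamma$ form a $\P$-null set.

Consequently, $\P$-almost everywhere, $\la>1-\gamma$ on $S$ and $\alpha<1-\gamma$ off $S$. Lemma~\ref{lem:rank} now gives $\Pr(x\in\hat A_\gamma\triangle S)\to0$ for $\P$-almost every $x$. By Fubini's theorem and bounded convergence,
$$
\E\,\P(\hat A_\gamma\triangle S)=\int\Pr(x\in\hat A_\gamma\triangle S)\,d\P(x)\to0.
$$
Convergence in probability follows from Markov's inequality.
\end{proof}

\section{The effect of ties}\label{app:ties}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:alpha}]
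Let $a\ne b$ be anchors with $\P(\{a\})=\P(\{b\})=m>0$. Condition on the set $J=\{i:X_i\in\{a,b\}\}$ and on the observations with indices outside $J$. For small $h$,
$$
nh^2\big(\hat\p(a)-\hat\p(b)\big)=K(0)(2N-|J|)+\text{constant},
\qquad N\sim{\sf Binomial}(|J|,1/2).
$$
At most one value of $N$ makes this zero, and $|J|\to\infty$ almost surely. Hence $\Pr(\hat\p(a)=\hat\p(b))\to0$.

If $\hat\p(a)>\hat\p(b)$, then $\hat\alpha(a)$ counts everything that $\hat\alpha(b)$ counts and, in addition, the observations at $a$. The opposite case is symmetric, so $|\hat\alpha(a)-\hat\alpha(b)|\ge m-o_P(1)$. Since $\alpha(a)=\alpha(b)$, these two anchors contribute at least $m^3/2-o_P(1)$ to $\int|\hat\alpha-\alpha|^2\,d\P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Let $(S,\gamma)$ be as above, and let $X_0\sim\P$ be independent of the sample. Neither Lemma~\ref{lem:rank} nor \eqref{eq:sep} uses (P). With bounded convergence they give, for every $\epsilon>0$,
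\begin{equation}\label{eq:band}
\E\,\P(\hat A_\gamma\triangle S)\le
\Pr\big(X_0\notin\cA,\ |\hat\alpha(X_0)-(1-\gamma)|\le\epsilon\big)+o(1).
\end{equation}

For $0\le i,j\le n$, put $K_{ij}=K(\|X_i-X_j\|/h)$ and $F_i=\sum_{j\ne i}K_{ij}$. Sort $F_0,\ldots,F_n$, breaking ties uniformly at random, and let $nV$ be the number placed below $F_0$. By exchangeability, $V$ is uniform on $\{0,1/n,\ldots,1\}$. We have $nh^2\hat\p(X_0)=F_0$, and $|nh^2\hat\p(X_i)-F_i|=|K(0)-K_{0i}|\le\kappa$ for $i\ge1$. So index $i$ contributes equally to $V$ and to $\hat\alpha(X_0)$ unless $|F_0-F_i|\le\kappa$. It follows that
\begin{equation}\label{eq:V}
\E\big[|\hat\alpha(X_0)-V|\,{\sf I}(X_0\notin\cA)\big]\le\Pr\big(X_0\notin\cA,\ |F_0-F_1|\le\kappa\big).
\end{equation}

Condition on $X_0=x\notin\cA$ and $X_1=y$. Almost surely $y\ne x$ and the limit in \eqref{eq:ball} is positive. The difference $F_0-F_1$ is the sum of the independent, identically distributed variables $Z_j=K_{0j}-K_{1j}\in[-\kappa,\kappa]$, $2\le j\le n$. Choose $\delta>0$ with $K\ge K(0)/2$ on $[0,\delta]$. For small $h$ and some $c>0$,
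$$
\Pr\big(Z_j\ge K(0)/2\big)\ge\P(B(x,\delta h))\ge ch^2.
$$
Also $\Pr(Z_j\le0)\to1$, because $x$ is not an atom. Hence ${\sf Var}(Z_j)=\frac12\E(Z_2-Z_3)^2\ge c'h^2$ for some $c'>0$, and the variance $\sigma_n^2$ of the sum tends to infinity. The summands are bounded, so by the Berry--Esseen theorem the distribution function of the sum is uniformly within $O(1/\sigma_n)$ of a normal one with variance $\sigma_n^2$. The conditional probability that $|F_0-F_1|\le\kappa$ is therefore $O(1/\sigma_n)$.

By bounded convergence, the right side of \eqref{eq:V} tends to zero. The right side of \eqref{eq:band} is then at most $\Pr(|V-(1-\gamma)|\le2\epsilon)+o(1)\le4\epsilon+o(1)$. Since $\epsilon$ is arbitrary, the theorem follows.
\end{proof}

\end{document}
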